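\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[algo2e,vlined,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\LO}{\mathsf{LO}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\ha}{\widehat{a}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\argmax}{arg\,max}

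\title{The Optimal Regret of Linear Contextual Bandits\\ with a Linear Optimization Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax regret of linear contextual bandits whose action sets are chosen adaptively and can be accessed only through a linear optimization oracle. In dimension $d$, with $T\ge d^3$ rounds and $\poly(d,T)$ oracle calls, it is $\widetilde\Theta(d^{5/4}\sqrt T)$. The upper bound is attained in polynomial time. To our knowledge it is the first improvement for general action sets on the $\tO(d^{3/2}\sqrt T)$ rate of \citet{dani2008} and of linear Thompson sampling. The lower bound shows that no oracle-efficient algorithm reaches the statistical rate $d\sqrt T$. Our algorithm keeps querying the action sets of past rounds, and we prove that without such queries the exponent $3/2$ cannot be improved. Misspecification of size $\epsilon$ adds $\widetilde\Theta(\min\{1,d\epsilon\}T)$ to the regret, where unrestricted algorithms pay only $\tO(\sqrt d\,\epsilon T)$. As a consequence, the robustness parameter $\alpha=\sqrt d$ obtained by \citet{vanerven2025} for adversarial linear bandits is optimal among oracle-efficient algorithms. Our bounds remain tight for all larger query budgets.
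\end{abstract}

\section{Introduction}

We study linear contextual bandits with large action sets. In round $t=1,\dots,T$, the environment presents a set $\A_t\subset\R^d$, which may depend on everything that has happened so far. The learner picks $a_t\in\A_t$ and receives a noisy reward with mean close to $\ip{a_t}{\theta}$, where $\theta$ is unknown. It competes with the best action of each round. When actions are paths, matchings or rankings, $\A_t$ is too large to list, but linear functions can be maximized over it quickly. An algorithm is \emph{oracle-efficient} if it accesses the action sets only through polynomially many such maximizations.

How much regret does this restriction cost? \citet{vanerven2025} recently gave an oracle-efficient algorithm with $\poly(d)\sqrt T$ regret for adversarial losses and i.i.d.\ action sets. They reduce that problem to a linear bandit with misspecification $\epsilon$, which they solve with regret $\tO(d\sqrt T+\alpha\sqrt d\,\epsilon T)$ for $\alpha=\sqrt d$. Algorithms that enumerate the actions achieve $\alpha=1$ \citep{liu2024}, and they leave open whether their $\alpha$ can be improved.

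A gap of the same size has a longer history in the regime of a fixed $\theta$ and arbitrary action sets. Optimism over a confidence ellipsoid gives the optimal regret $\tO(d\sqrt T)$ \citep{dani2008,abbasi2011}, but choosing the optimistic action is NP-hard even for polytopes. \citet{dani2008} obtained an oracle-efficient algorithm by enclosing the ellipsoid in a cross-polytope, at the price of $\tO(d^{3/2}\sqrt T)$ regret. Linear Thompson sampling has the same guarantee \citep{agrawal2013,abeille2017}, and the variance inflation responsible for it is needed in the worst case \citep{hamidi2020}. Inverse gap weighting over a barycentric spanner also gives $d^{3/2}\sqrt T$ \citep{zhu2022}. The extra $\sqrt d$ has been removed in special cases, such as a fixed action set \citep{ito2020,abeille2025}. Feel-Good Thompson sampling removes it in general, but has to sample from a distribution that is not log-concave \citep{zhang2022}.

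\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\caption{Regret for adaptive action sets without misspecification, omitting logarithmic factors. The lower bounds assume $T\ge d^3$.}
\label{tab:comparison}
\smallskip
\begin{tabular}{|c|c|c|c|}
\hline
Result & Regret & Oracle-efficient & Sets used in round $t$\\ \hline
\citet{abbasi2011} & $d\sqrt T$ & no & $\A_t$\\ \hline
\citet{zhang2022} & $d\sqrt T$ & no & $\A_1,\dots,\A_t$\\ \hline
\citet{dani2008,agrawal2013} & $d^{3/2}\sqrt T$ & yes & $\A_t$\\ \hline
Upper bound (Theorem~\ref{thm:upper}) & $d^{5/4}\sqrt T$ & yes & $\A_1,\dots,\A_t$\\ \hline
Lower bound (Theorem~\ref{thm:lower}a) & $d^{5/4}\sqrt T$ & yes & $\A_1,\dots,\A_t$\\ \hline
Lower bound (Theorem~\ref{thm:lower}b) & $d^{3/2}\sqrt T$ & yes & $\A_t$\\ \hline
\end{tabular}
\end{table}

We close both gaps. The optimal regret of oracle-efficient algorithms for adaptive action sets is
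\[
\widetilde\Theta\big(d^{5/4}\sqrt T+\min\{1,d\epsilon\}\,T\big).
\]
So the factor $\sqrt d$ in the misspecification term is unavoidable, while in the leading term the correct factor is $d^{1/4}$ (Table~\ref{tab:comparison}). We also find the whole trade-off between regret and oracle calls. With a budget of $Q$ calls, between polynomial and $2^{O(d)}$, the two factors are $(d/\log Q)^{1/2}$ and $(d/\log Q)^{1/4}$.

The upper and lower bounds come from the same observation. To hurt the learner, the environment can hide a good action that points along the learner's current estimation error. But such an action carries information about that error. Once fresh rewards have arrived, the learner can query the old action set again, find the action, and correct its estimate. Our algorithm does this by running an online forecaster for every past action set and training its estimate on their forecasts as well as on the rewards. Our lower bound releases the information as slowly as possible. The two strategies meet at the exponent $5/4$.

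\citet{jin2026} recently found a fourth-root price of adaptivity for the \emph{statistical} problem with few actions per round. Appendix~\ref{app:comparison} compares our results with that work and with \citet{vanerven2025}.

\section{Problem Description and Main Results}

\paragraph{Notation}
We write $\Ball$ for the Euclidean unit ball in $\R^d$, $\|x\|_M=\sqrt{x^\top Mx}$, and $\clip$ for the projection onto $[-1,1]$. Throughout, $\iota=\log_2(2T)$. The symbols $\tO,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(2dT)$ only. Running time counts real arithmetic operations and Gaussian samples.

\subsection{Linear Contextual Bandits with Adaptive Action Sets}

An instance has a parameter $\theta\in\Ball$ and a known misspecification level $\epsilon\in[0,1]$. In round $t$, the environment chooses a nonempty compact set $\A_t\subset\Ball$. The choice may depend on $\theta$, the history and the environment's own randomness. The learner plays $a_t$ and observes
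\[
y_t=\ip{a_t}{\theta}+\epsilon_t+\eta_t,\qquad |\epsilon_t|\le\epsilon .
\]
Conditionally on everything that precedes $y_t$, the bias $\epsilon_t$ is fixed and $\eta_t$ is centered and $1$-sub-Gaussian. With $a_t^\star\in\argmax_{a\in\A_t}\ip a\theta$, the regret is
\[
\Reg_T=\E\sum_{t=1}^T\ip{a^\star_t-a_t}{\theta}.
\]

\subsection{Oracle Access}

\begin{assumption}[Linear optimization oracle]\label{ass:oracle}
In round $t$ the learner may submit any $r\le t$ and $\phi\in\R^d$, and receives a point $\LO_r(\phi)\in\argmax_{a\in\A_r}\ip a\phi$. It has no other access to the action sets. Its action is a convex combination of points that the oracle has returned for the current set.
\end{assumption}

Calls to past action sets are also used by \citet{vanerven2025}. The last sentence of the assumption only says that the learner knows its action to lie in $\conv(\A_t)$: the convex hull of the answers is itself consistent with all the answers. Our algorithm always plays one of the returned points.

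A \emph{$Q$-query algorithm} makes at most $Q\ge1$ oracle calls in every run. Its other computation is unrestricted. We write
\[
L_Q=\max\Big\{1,\sqrt{d/\ln(10Q)}\Big\}.
\]

\subsection{Results Overview}

\begin{theorem}\label{thm:upper}
Let $k\in\{1,\dots,d\}$ and $L=\sqrt{\lceil d/k\rceil}$. Algorithm~\ref{alg:main} uses $2^{O(k)}\poly(d,T)$ time and oracle calls, and guarantees
\[
\Reg_T=O\big(\iota^{3/2}\,d\sqrt{LT}+L\sqrt{d\iota}\;\epsilon T\big).
\]
In particular, $k=1$ gives regret $\tO(d^{5/4}\sqrt T+d\epsilon T)$ in polynomial time.
\end{theorem}

The next two theorems show that each term is necessary. In both, $c>0$ is an absolute constant.

\begin{theorem}\label{thm:lower}
Let $T\ge d^3$, let $\epsilon=0$, and let the noise be standard Gaussian.
\begin{enumerate}
\item[(a)] Every $Q$-query algorithm has $\Reg_T\ge c\,d\sqrt{L_QT}$ on some instance.
\item[(b)] Every $Q$-query algorithm that calls only $\LO_t$ in round $t$ has $\Reg_T\ge c\,L_Q\,d\sqrt T$ on some instance.
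\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:misspec}
Every $Q$-query algorithm has $\Reg_T\ge c\,T\min\{1,L_Q\sqrt d\,\epsilon/\iota\}$ on some instance with a fixed convex action set and noiseless rewards in $[-1,1]$.
\end{theorem}

\begin{corollary}\label{cor:minimax}
There is an absolute constant $c_0$ such that, for $T\ge d^3$ and $Q\ge(2dT)^{c_0}$, the minimax regret of $Q$-query algorithms is
\[
\widetilde\Theta\Big(d\sqrt{L_QT}+\min\{1,L_Q\sqrt d\,\epsilon\}\,T\Big).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $k=\min\{d,\lfloor c'\ln Q\rfloor\}$. For a small constant $c'$ and a large $c_0$, we have $k\ge1$, the budget is respected, and $L=\Theta(L_Q)$. Also, the regret never exceeds $2T$. Theorems~\ref{thm:lower}a and~\ref{thm:misspec} give the lower bound.
\end{proof}

\section{An Algorithm That Revisits Past Action Sets}\label{sec:upper}

In this section we assume $y_t\in[-1,1]$. Appendix~\ref{app:bounded} reduces the general case to this one by scaling and clipping the rewards. The parameters are
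\[
L=\sqrt{\lceil d/k\rceil},\qquad D=576L^2d\iota,\qquad
\lambda=\sqrt{\frac{d\iota/L+\epsilon^2T}{DT}},\qquad \Delta=84\lambda D .
\]
The learner maintains an estimate $\hth_t$ and the matrices $\Lambda_t=16L\,I+\sum_{s<t}a_sa_s^\top$ and $W_t=\Lambda_t^{-1}$. Define
\[
\ha_t=\LO_t(\hth_t),\qquad \gap_t(a)=\ip{\ha_t-a}{\hth_t},\qquad
e_t=\theta-\hth_t,\qquad b_t=a_t^\star-\ha_t .
\]
The regret of round $t$ is
\begin{equation}\label{eq:decomp}
\ip{a_t^\star-a_t}{\theta}=\ip{b_t}{e_t}-\gap_t(a_t^\star)+\gap_t(a_t)+\ip{\ha_t-a_t}{e_t}.
\end{equation}
The hard term is $\ip{b_t}{e_t}$, because the learner does not know $b_t$ and the environment can align it with $e_t$. The following subsections explain how each part of Algorithm~\ref{alg:main} helps to control this term. The four lemmas are proved in Appendix~\ref{app:upper}.

We write $\E_t$ for the expectation given everything up to and including the choice of $\A_t$. For $\ell_t=\|a_t\|^2_{W_t}$, the usual determinant argument gives
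\begin{equation}\label{eq:elliptic}
\ell_t\le\frac1{16L},\qquad
\sum_{t=1}^T\ell_t\le2\sum_{t=1}^T\ln(1+\ell_t)=2\ln\frac{\det\Lambda_{T+1}}{\det\Lambda_1}\le2d\iota .
\end{equation}

\begin{algorithm2e}[t]
\caption{Linear Contextual Bandits with Forecasts from Past Action Sets}\label{alg:main}
\DontPrintSemicolon
Set $\hth_1=0$.\;
\For{$t=1,\dots,T$}{
Set $\psi_{t,t}=\hth_t/2$, $\;C_{t,t}=2\pi LW_t$ and $\Pi_{t,t}=I$.\;
Compute $q_t$ by Algorithm~\ref{alg:design}. Draw $z_t\sim\Normal(0,C_{t,t})$ and set $\widetilde a_t=\LO_t(\psi_{t,t}+z_t)$.\;
Let $a_t$ be $\ha_t$, $\widetilde a_t$ or a sample from $q_t$, each with probability $1/3$.\label{line:mix}\;
For all $r\le t$, set $f_{r,t}=L\,\Pi_{r,t}^\top W_ta_t$ and $C_{r,t+1}=C_{r,t}-2\pi f_{r,t}f_{r,t}^\top$.\;
Estimate each $p_{r,t}$ in \eqref{eq:p}, $r\le t$, from $T^2$ fresh Gaussian samples. Let $\widehat p_t$ be the sum of the estimates.\;
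Form the forecast $\hy_t=\clip\big(\ip{a_t}{\hth_t}+\lambda\widehat p_t\big)$. Play $a_t$ and observe $y_t$.\;
For all $r\le t$, set $\psi_{r,t+1}=\psi_{r,t}+(y_t-\hy_t)f_{r,t}$ and $\Pi_{r,t+1}=(I-La_ta_t^\top W_t)\Pi_{r,t}$.\;
Set $\hth_{t+1}=\hth_t+W_ta_t\big[(y_t-\ip{a_t}{\hth_t})+L(\hy_t-\ip{a_t}{\hth_t})\big]$.\label{line:update}\;
}
\end{algorithm2e}

\subsection{Exploring the Current Action Set}

We first need the played action to have some variance along $b_t$, whatever $b_t$ is. Algorithm~\ref{alg:design} builds a spanner \citep{awerbuch2008} of the actions after shrinking each one according to its estimated gap, following \citet{zhu2022}.

The parameter $k$ enters through the search directions. Split the $d$ coordinates into $L^2$ blocks of size at most $k$. Let $U$ be the set of vectors in $\Ball$ that are supported on one block and have entries in $\frac1{2\sqrt k}\mathbb Z$. A volume argument gives $|U|\le 2^{O(k)}d$. Taking the heaviest block of a vector $v$, normalizing it and rounding towards zero shows that
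\begin{equation}\label{eq:net}
\max_{u\in U}\ip uv\ge\frac{\|v\|}{2L}\qquad\text{for all }v\in\R^d .
\end{equation}

\begin{algorithm2e}[t]
\caption{Exploration Design for Round $t$}\label{alg:design}
\DontPrintSemicolon
Write $G(a)=1+\gap_t(a)/\Delta$ and $x(a)=(a-\ha_t)/\sqrt{G(a)}$. Set $V=T^{-2}I$ and $S=\emptyset$.\;
\While{some $a=\LO_t(\hth_t+2^j\Delta V^{-1/2}u)$ with $u\in U$, $j\in\mathbb Z$, $|j|\le\iota$ has $\|x(a)\|_{V^{-1}}>1$}{
Add one such $a$ to $S$, and add $x(a)x(a)^\top$ to $V$.\;
}
\Return $q_t$, which puts mass $1/(6d\iota\,G(a))$ on each $a\in S$ and the rest on $\ha_t$.\;
\end{algorithm2e}

\begin{lemma}\label{lem:design}
Algorithm~\ref{alg:design} stops with $|S|<6d\iota$, and $\E_{a\sim q_t}\gap_t(a)\le\Delta$. The action $a_t$ of Line~\ref{line:mix} of Algorithm~\ref{alg:main} satisfies, for all $a\in\A_t$ and $\phi\in\R^d$,
\[
\ip{a-\ha_t}{\phi}^2\le D\Big(1+\frac{\gap_t(a)}\Delta\Big)\Big(\E_t\ip{a_t}{\phi}^2+\frac{\|\phi\|^2}{T^2}\Big).
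\]
\end{lemma}

\subsection{Charging the Error to Later Rounds}

The vector $b_r$ can depend on the noise before round $r$, but not on the noise that follows. So we express it through actions played from round $r$ on. For the analysis only, let $B_1=0$ and
\begin{equation}\label{eq:backlog}
c_t=L\ip{a_t}{W_t(B_t+b_t)},\qquad B_{t+1}=B_t+b_t-c_ta_t .
\end{equation}
Thus $\sum_tb_t=\sum_tc_ta_t+B_{T+1}$, and $B_t$ is the part not yet expressed. A recursion of this form was used by \citet{deshpande2018} to debias least squares on adaptively collected data. Unrolling it gives $B_t+b_t=\sum_{r\le t}\Pi_{r,t}b_r$, and hence
\begin{equation}\label{eq:c}
c_t=\sum_{r\le t}\ip{b_r}{f_{r,t}} .
\end{equation}
The learner knows the vectors $f_{r,t}$.

\begin{lemma}\label{lem:backlog}
For every $r$ we have $\sum_{t=r}^Tf_{r,t}f_{r,t}^\top\preceq LW_r$. In particular, every $C_{r,t}$ is positive semidefinite. Moreover,
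\[
\E\Big[L\|B_{T+1}\|^2_{W_{T+1}}+\frac12\sum_{t=1}^Tc_t^2\Big]\le3D\,\E\sum_{t=1}^T\Big(1+\frac{\gap_t(a_t^\star)}\Delta\Big).
\]
\end{lemma}

\subsection{Forecasting with Past Action Sets}

Write
\[
\omega_t=y_t-\hy_t\in[-2,2],\qquad u_t=\hy_t-\ip{a_t}{\hth_t},\qquad \delta_t=\ip{a_t}{e_t}.
\]
Here $\omega_t$ is the error of the forecast, and $u_t$ is the correction that the forecast makes to the linear prediction. We want $\sum_tc_t\omega_t$ to be small, although $c_t$ is unknown.

By \eqref{eq:c}, this sum splits into one term $\sum_t\omega_t\ip{b_r}{f_{r,t}}$ for each round $r$. That term is the gain of the fixed point $b_r$ in an online linear optimization problem over $\A_r-\ha_r$. The oracle lets us compete with that point without knowing it. We use the minimax forecaster of \citet{cover1965}, implemented by random playout \citep{cesabianchi2011,rakhlin2012}. The future vectors $f_{r,t}$ are unknown, but Lemma~\ref{lem:backlog} bounds their total second moment, so a Gaussian can stand in for them. Define
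\begin{equation}\label{eq:p}
\begin{split}
\Phi_r(\psi,C)&=\E_{z\sim\Normal(0,C)}\max_{a\in\A_r}\ip{a-\ha_r}{\psi+z},\\
p_{r,t}&=\tfrac14\big[\Phi_r(\psi_{r,t}+2f_{r,t},C_{r,t+1})-\Phi_r(\psi_{r,t}-2f_{r,t},C_{r,t+1})\big].
\end{split}
\end{equation}
One sample of $p_{r,t}$ uses the same $z$ in both terms and takes two calls to $\LO_r$.

\begin{lemma}\label{lem:forecast}
\[
\E\sum_{t=1}^Tc_t\omega_t\le\frac1\lambda\E\sum_{t=1}^T\omega_tu_t+\E\sum_{t=1}^T\Big(\Phi_t(\psi_{t,t},C_{t,t})+\frac12\gap_t(a_t^\star)\Big)+\sqrt T .
\]
\end{lemma}

The cost $\Phi_t(\psi_{t,t},C_{t,t})$ of starting a forecaster is kept small by playing $\widetilde a_t$. This is a Thompson sampling action whose perturbation is inflated by $O(\sqrt L)$. For $k=1$ that is $O(d^{1/4})$, where the usual analysis needs $\sqrt d$.

\subsection{Learning from the Forecasts}

It remains to bound $\sum_t\omega_tu_t$. This sum is large only if the corrections $u_t$ predict the error of $\hth_t$ well. Line~\ref{line:update} of Algorithm~\ref{alg:main} turns such predictions into progress, by training on the forecast with weight $L$ and on the reward with weight one. The forecast contains no fresh reward noise, which is why the larger weight is affordable. As a result, the usual $d\iota$ is divided by $L$.

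\begin{lemma}\label{lem:estimate}
\[
\E\sum_{t=1}^T\omega_tu_t\le\frac{24d\iota}L+3\epsilon^2T-\E\Big[\frac{\|e_{T+1}\|^2_{\Lambda_{T+1}}}{2L}+\sum_{t=1}^T\Big(\frac{\delta_t^2}{4L}+\frac{u_t^2}4\Big)\Big].
\]
\end{lemma}

\subsection{Combining the Four Lemmas}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for bounded rewards]
Write the update as $e_{t+1}=e_t-g_tW_ta_t$, where $g_t=\omega_t+(1+L)u_t$. The quantities $c_t,u_t,\delta_t,\ell_t,\epsilon_t$ are fixed before $y_t$ is drawn. Given everything that precedes $y_t$,
\begin{equation}\label{eq:means}
\omega_t\text{ has mean }\delta_t+\epsilon_t-u_t,\qquad g_t\text{ has mean }\delta_t+\epsilon_t+Lu_t .
\end{equation}
By \eqref{eq:backlog},
\[
\ip{B_{t+1}}{e_{t+1}}=\ip{B_t}{e_t}+\ip{b_t}{e_t}-c_t\delta_t-(1-L\ell_t)\frac{c_tg_t}L .
\]
We sum over $t$ and use \eqref{eq:means}, $0\le1-L\ell_t\le1$ and $L\ge1$ to get
\begin{equation}\label{eq:byparts}
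\E\sum_t\ip{b_t}{e_t}\le\E\ip{B_{T+1}}{e_{T+1}}+\E\sum_tc_t\omega_t+\E\sum_t|c_t|\Big(2|u_t|+2\epsilon+\frac{|\delta_t|}L\Big).
\end{equation}
Since $\ha_t$ is played with probability at least $1/3$, the last term of \eqref{eq:decomp} satisfies $\E_t\ip{\ha_t-a_t}{e_t}\le4\E_t|\delta_t|$. By the Cauchy--Schwarz and AM--GM inequalities,
\begin{gather*}
\ip{B_{T+1}}{e_{T+1}}\le\frac{\|e_{T+1}\|^2_{\Lambda_{T+1}}}{2\lambda L}+\frac{\lambda L}2\|B_{T+1}\|^2_{W_{T+1}},\qquad
2|c_tu_t|\le\frac{u_t^2}{4\lambda}+4\lambda c_t^2,\\
2\epsilon|c_t|\le\frac{\epsilon^2}\lambda+\lambda c_t^2,\qquad
\frac{|c_t\delta_t|}L\le\frac{\delta_t^2}{8\lambda L}+2\lambda c_t^2,\qquad
4|\delta_t|\le\frac{\delta_t^2}{8\lambda L}+32\lambda L .
\end{gather*}
Insert these bounds into \eqref{eq:decomp} and \eqref{eq:byparts}, and apply Lemmas~\ref{lem:forecast} and~\ref{lem:estimate}. The terms in $e_{T+1}$, $u_t^2$ and $\delta_t^2$ cancel, leaving
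\begin{align*}
\Reg_T\le{}&\frac{24d\iota/L+4\epsilon^2T}\lambda+32\lambda LT+\sqrt T\\
&+\underbrace{\E\Big[\frac{\lambda L}2\|B_{T+1}\|^2_{W_{T+1}}+7\lambda\sum_tc_t^2-\frac12\sum_t\gap_t(a_t^\star)\Big]}_{\textbf{Variance}}
+\underbrace{\E\sum_t\big(\Phi_t(\psi_{t,t},C_{t,t})+\gap_t(a_t)\big)}_{\textbf{Exploration}} .
\end{align*}
Lemma~\ref{lem:backlog} and $\Delta=84\lambda D$ give $\textbf{Variance}\le42\lambda DT$.

For the exploration term, note that $\Phi_t(\psi_{t,t},C_{t,t})=\E_t\ip{\widetilde a_t}{z_t}-\frac12\E_t\gap_t(\widetilde a_t)$. Lemma~\ref{lem:design} gives $\E_t\gap_t(a_t)\le\frac13\Delta+\frac13\E_t\gap_t(\widetilde a_t)$. Also
\[
\E_t\ip{\widetilde a_t}{z_t}\le\sqrt{\E_t\|\widetilde a_t\|^2_{W_t}\cdot\E_t\|z_t\|^2_{\Lambda_t}}\le\sqrt{3\E_t\ell_t\cdot2\pi Ld}.
\]
By \eqref{eq:elliptic} and Cauchy--Schwarz, $\textbf{Exploration}\le7d\sqrt{LT\iota}+28\lambda DT$. Since $L\le D$, we conclude that
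\begin{equation}\label{eq:final}
\Reg_T\le\frac{24(d\iota/L+\epsilon^2T)}\lambda+102\lambda DT+8d\sqrt{LT\iota}
=O\big(\iota\,d\sqrt{LT}+L\sqrt{d\iota}\;\epsilon T\big).
\end{equation}
Each round uses $O(d\iota^2|U|)$ oracle calls for the design and $O(T^3)$ for the forecast. The remaining work is $\poly(d)$ per call.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Our lower bounds use a small ball with one extra point, which we call the spike:
\[
\A(v)=\conv(\rho\Ball\cup\{v\}),\qquad v\in\Ball,\qquad \rho=\min\Big\{1,\sqrt{2\ln(10Q)/d}\Big\}.
\]
On a query $\phi\ne0$, the oracle returns $\rho\phi/\|\phi\|$ unless $\ip\phi v>\rho\|\phi\|$. In that case it returns $v$, and we say that the query \emph{exposes} the spike. On $\phi=0$ it returns $0$. A spike in a uniformly random direction is unlikely to be exposed by $Q$ queries. This is the classical obstacle to estimating the radius of a convex body from an oracle \citep{brieden2001}. In a bandit problem, the spike must also be a good action, and it must stay hidden while rewards reveal $\theta$.

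If only the current set can be queried, the environment points the spike along the current estimation error in every round. Without the spike, the best action would be worth about $d/\sqrt T$. With it, the best action is worth $1/\rho\approx L_Q$ times more. This gives Theorem~\ref{thm:lower}b.

If past sets can be queried, old spikes will be found. The environment therefore gives each spike a correlation of only $\beta$ with the error, and replaces it $J$ times. Two constraints apply:
\begin{itemize}
\item All $J$ spikes together must leave $\theta$ uncertain, which requires $J\beta^2\lesssim1$.
\item The rewards seen while a spike is in use must not expose it, which requires $\beta/\sqrt J\lesssim\rho$.
\end{itemize}
The best choice is $\beta\approx\sqrt\rho$ and $J\approx1/\rho$. It multiplies the regret by $\beta/\rho\approx\sqrt{L_Q}$, which gives Theorem~\ref{thm:lower}a.

With misspecification, one fixed spike suffices. The bias hides the direction of $\theta$ from the rewards, which amplifies $\epsilon$ by about $\sqrt d$ as in \citet{lattimore2020mis}. The spike contributes another factor $L_Q$. This gives Theorem~\ref{thm:misspec}. The full proofs are in Appendix~\ref{app:lower}.

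Theorem~\ref{thm:misspec} also applies to adversarial losses. \citet[Definition~1]{vanerven2025} call an algorithm for a fixed action set and losses in $[0,1]$ \emph{$\alpha$-misspecification-robust} if its regret is $\tO(d\sqrt T+\alpha\sqrt d\,\epsilon T)$ for known $\epsilon$.

\begin{corollary}\label{cor:alpha}
Every oracle-efficient $\alpha$-misspecification-robust algorithm has $\alpha=\widetilde\Omega(\sqrt d)$.
\end{corollary}
\begin{proof}
Take the instances of Theorem~\ref{thm:misspec} with $\epsilon=1/d$ and $T=d^4$. Map each action $a$ to $(a,1)/\sqrt2$, use the loss vector $(-\theta,1)/\sqrt2$ in every round, and report the loss $(1-y_t)/2\in[0,1]$. This adds one dimension, halves the regret and the misspecification, and preserves the oracle. Since $Q=\poly(d)$, we have $L_Q=\widetilde\Omega(\sqrt d)$, so the regret is $\widetilde\Omega(T)$. The assumed guarantee is $\tO(T/d+\alpha T/\sqrt d)$, and the claim follows.
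\end{proof}

\section{Conclusion and Open Questions}

For linear contextual bandits with adaptive action sets, oracle efficiency costs a factor $d^{1/4}$ in the leading term of the regret and a factor $\sqrt d$ in the misspecification term, up to logarithms. The long-standing rate $d^{3/2}\sqrt T$ is optimal only for algorithms that never return to past action sets.

We mention three open questions. First, our lower bounds are unconditional, but they treat the oracle as a black box. Do the same exponents hold, under a complexity assumption, when the learner can inspect the optimization program? Second, our algorithm revisits every past set, uses $O(T^3)$ oracle calls per round for its forecast, and needs to know $\epsilon$. Can it keep only $\poly(d)\log T$ sets, and can it adapt to an unknown $\epsilon$? Third, randomized exploration in linear MDPs also pays an extra $\sqrt d$. Can forecasts from past action sets reduce that cost?

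\appendix

\section{Comparison with van Erven et al.\ (2025) and Jin (2026)}\label{app:comparison}

We use the oracle model of \citet{vanerven2025}, but the two learning problems are incomparable. They allow adversarial loss vectors and require i.i.d.\ action sets. We allow adaptive action sets and require a fixed parameter, up to misspecification. They query past sets to approximate the distribution of future ones. In our problem there is no such distribution, and past sets are useful for what they reveal about the estimation error. Theorem~\ref{thm:misspec} holds in both problems. Theorem~\ref{thm:lower} relies on adaptivity, so it does not rule out $d\sqrt T$ regret in theirs.

\citet{jin2026} studies adaptive sets of $K$ actions that are shown to the learner in full. Up to logarithmic factors, the minimax regret is $K^{1/4}\sqrt{dT}$ for $K\le d$, and $d^{3/4}\sqrt T$ for polynomially large $K\ge d$. That penalty is statistical. It disappears for general action sets, where $d\sqrt T$ is achievable whether or not the sets are adaptive. The penalty in Theorem~\ref{thm:lower} arises for general action sets. It is caused by the query budget and disappears once $Q$ is exponential in $d$.

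\section{Omitted Details in Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:design}}

Each added point at least doubles $\det V$, and $\|x(a)\|\le2$. After $n$ additions, comparing the determinant with the trace gives $2^{n/d}\le1+4T^2n/d$. If $n/d\ge6\iota$, then $2^{n/(2d)}$ is at least $8T^3$ and at least $n/d$, which contradicts this inequality. So $|S|<6d\iota$ and $q_t$ is a probability distribution. The bound on its expected gap follows from $\gap_t(a)/G(a)\le\Delta$.

Consider the final $V$. We claim that $\ip\phi{x(a)}\le2$ for all $a\in\A_t$ and all $\phi=V^{-1/2}u$ with $u\in U$. Suppose not, and write $h=\ip\phi{a-\ha_t}$ and $G=G(a)$. Then $2\sqrt G<h\le2T$, so
\[
[2G/h,\,4G/h]\subset[1/T,\,2T].
\]
The left interval therefore contains some $2^j$ with $|j|\le\iota$. Let $a'=\LO_t(\hth_t+2^j\Delta\phi)$, and define $h'$ and $G'$ from $a'$ in the same way. Optimality of $a'$ gives $2^jh'-G'\ge2^jh-G\ge G$. Hence $2^jh'\ge2\sqrt{GG'}$, and
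\[
\|x(a')\|_{V^{-1}}\ge\frac{h'}{\sqrt{G'}}\ge\frac{2\sqrt G}{2^j}\ge\frac h{2\sqrt G}>1 .
\]
This contradicts termination and proves the claim.

By \eqref{eq:net}, the claim implies $\|x(a)\|_{V^{-1}}\le4L$. So $\ip{a-\ha_t}\phi^2\le16L^2G(a)\|\phi\|_V^2$ for every $\phi\in\R^d$. Finally,
\[
\|\phi\|_V^2-\frac{\|\phi\|^2}{T^2}=6d\iota\,\E_{a'\sim q_t}\ip{a'-\ha_t}\phi^2
\le12d\iota\big(\E_{a'\sim q_t}\ip{a'}\phi^2+\ip{\ha_t}\phi^2\big)\le36d\iota\,\E_t\ip{a_t}\phi^2 .
\]
Since $D=16L^2\cdot36d\iota$, the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:backlog}}

Let $v\in\R^d$ and $c=L\ip{a_t}{W_tv}$. Since $W_{t+1}\preceq W_t$ and $L\ell_t\le1$,
\begin{equation}\label{eq:contract}
L\|v-ca_t\|^2_{W_{t+1}}\le L\|v\|^2_{W_t}-2c^2+L\ell_tc^2\le L\|v\|^2_{W_t}-c^2 .
\end{equation}
For any vector $b$, apply this with $v=\Pi_{r,t}b$. Then $c=\ip b{f_{r,t}}$ and $v-ca_t=\Pi_{r,t+1}b$. Summing over $t\ge r$ gives $\sum_t\ip b{f_{r,t}}^2\le L\|b\|^2_{W_r}$, which is the first claim.

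For the second claim, let $\phi_t=LW_t(B_t+b_t)$. This vector is fixed before $a_t$ is drawn, and $c_t=\ip{a_t}{\phi_t}$. Applying \eqref{eq:contract} with $v=B_t+b_t$ gives
\begin{equation}\label{eq:Bstep}
L\|B_{t+1}\|^2_{W_{t+1}}+c_t^2\le L\|B_t+b_t\|^2_{W_t}\le L\|B_t\|^2_{W_t}+2\ip{b_t}{\phi_t}.
\end{equation}
The first inequality and the triangle inequality show that $\|B_t+b_t\|_{W_t}\le\sum_{r\le t}\|b_r\|_{W_r}\le2T/\sqrt{16L}$. Hence $\|\phi_t\|\le T/8$. Put $D_t=D(1+\gap_t(a_t^\star)/\Delta)\ge1$. Lemma~\ref{lem:design} yields
\[
2\ip{b_t}{\phi_t}\le2\sqrt{D_t(\E_tc_t^2+1)}\le3D_t+\tfrac12\E_tc_t^2 .
\]
Insert this into \eqref{eq:Bstep}, take expectations and sum over $t$.\qed

\subsection{Proof of Lemma~\ref{lem:forecast}}

Fix $r\le t$, and write $F(x)=\Phi_r(\psi_{r,t}+xf_{r,t},C_{r,t+1})$ for $x\in\R$. This function is convex, and $p_{r,t}=(F(2)-F(-2))/4$. Since $|\omega_t|\le2$,
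\[
\Phi_r(\psi_{r,t+1},C_{r,t+1})=F(\omega_t)\le\frac{F(2)+F(-2)}2+\omega_tp_{r,t}.
\]
Let $Z\sim\Normal(0,2\pi)$, so that $\E|Z|=2$. Jensen's inequality, conditionally on the sign of $Z$, gives
\[
\frac{F(2)+F(-2)}2\le\E F(Z)=\Phi_r(\psi_{r,t},C_{r,t}).
\]
Summing over $t$, we obtain $\Phi_r(\psi_{r,T+1},C_{r,T+1})\le\Phi_r(\psi_{r,r},C_{r,r})+\sum_{t\ge r}\omega_tp_{r,t}$. On the other hand,
\[
\Phi_r(\psi_{r,T+1},C_{r,T+1})\ge\ip{b_r}{\psi_{r,T+1}}=-\frac12\gap_r(a_r^\star)+\sum_{t\ge r}\omega_t\ip{b_r}{f_{r,t}}.
\]
Let $p_t=\sum_{r\le t}p_{r,t}$. Summing over $r$ and using \eqref{eq:c} gives, on every run,
\[
\sum_tc_t\omega_t\le\sum_t\omega_tp_t+\sum_t\Big(\Phi_t(\psi_{t,t},C_{t,t})+\frac12\gap_t(a_t^\star)\Big).
\]

It remains to replace $p_t$ by $u_t/\lambda$. Lemma~\ref{lem:backlog} gives $\|f_{r,t}\|\le1/4$. Each sample of $p_{r,t}$ is unbiased and has absolute value at most $2\|f_{r,t}\|\le1/2$. So $\widehat p_t-p_t$ has conditional variance at most $1/(4T)$, and $\E\sum_t|\omega_t(p_t-\widehat p_t)|\le\sqrt T$.

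Finally, $\lambda\widehat p_t-u_t$ is the amount removed by clipping. If it is positive, then $\hy_t=1$ and $\omega_t\le0$. If it is negative, then $\hy_t=-1$ and $\omega_t\ge0$. In all cases $\omega_t\widehat p_t\le\omega_tu_t/\lambda$.\qed

\subsection{Proof of Lemma~\ref{lem:estimate}}

Let $P_t=\|e_t\|^2_{\Lambda_t}$, and recall that $e_{t+1}=e_t-g_tW_ta_t$ with $g_t=\omega_t+(1+L)u_t$. Then
\[
P_{t+1}-P_t=-2\delta_tg_t+\ell_tg_t^2+(\delta_t-\ell_tg_t)^2\le-2\delta_tg_t+\tfrac54\delta_t^2+2\ell_tg_t^2,
\]
where we used $(x-x')^2\le\frac54x^2+5x'^2$ and $\ell_t\le1/5$. Since $g_t^2\le8+8L^2u_t^2$ and $\ell_t\le1/(16L)$, we have $2\ell_tg_t^2\le16\ell_t+Lu_t^2$. By \eqref{eq:means} and $2\epsilon|\delta_t|\le\delta_t^2/4+4\epsilon^2$,
\[
\E[P_{t+1}-P_t]\le\E\big[-\tfrac12\delta_t^2-2L\delta_tu_t+Lu_t^2+16\ell_t\big]+4\epsilon^2 .
\]
Sum over $t$, use $P_1\le16L\le16d\iota$ and \eqref{eq:elliptic}, and divide by $2L$:
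\[
\E\sum_t\delta_tu_t\le\frac{24d\iota}L+2\epsilon^2T+\E\Big[-\frac{P_{T+1}}{2L}+\sum_t\Big(\frac{u_t^2}2-\frac{\delta_t^2}{4L}\Big)\Big].
\]
By \eqref{eq:means} again, $\E\,\omega_tu_t=\E[u_t(\delta_t+\epsilon_t-u_t)]\le\E[\delta_tu_t-\frac34u_t^2]+\epsilon^2$. Summing this over $t$ and combining the two bounds proves the lemma.\qed

\subsection{From Sub-Gaussian to Bounded Rewards}\label{app:bounded}

Let $M=2+\sqrt{2\ln(2T)}$, and give Algorithm~\ref{alg:main} the rewards $\clip(y_t/M)$. Since $|y_t-\eta_t|\le2$, clipping $y_t$ to $[-M,M]$ changes its conditional mean by at most $\int_{M-2}^\infty2e^{-x^2/2}\,dx\le1/T$. The algorithm therefore faces a bounded instance with parameter $\theta/M$ and misspecification $(\epsilon+1/T)/M$, and we run it with that level in place of $\epsilon$. Multiplying \eqref{eq:final} by $M$ and using $L\le\sqrt d$ gives Theorem~\ref{thm:upper}.\qed

\section{Omitted Details in Section~\ref{sec:lower}}\label{app:lower}

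In each proof we draw the instance at random from a distribution that does not depend on the learner. We may therefore fix the learner's random seed and treat it as deterministic. The regret of each round is nonnegative.

\subsection{Proof of Theorem~\ref{thm:lower}}

If $\rho>10^{-4}$, then $L_Q=O(1)$, and both parts follow from the standard lower bound. For the action set $\Ball$, standard Gaussian noise and $d\le2T$, every algorithm has regret at least $d\sqrt T/(16\sqrt3)$ for some $\theta$ with $\|\theta\|^2=d^2/(48T)$ \citep[Theorem~24.2]{lattimore2020book}.

Assume from now on that $\rho\le10^{-4}$. Then $\rho\sqrt d=\sqrt{2\ln(10Q)}\ge2$. Draw
\[
\theta\sim\Normal(0,s^2I),\qquad s^2=\frac d{\rho^2T}.
\]
Because $T\ge d^3$, we have $2s\sqrt d\le1$. For $w\in\R^d$, define the spike $v(w)=w/\max\{2\sqrt d,\|w\|\}$. A unit query $\phi$ can expose $v(w)$ only if
\begin{equation}\label{eq:expose}
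\ip\phi w>2\rho\sqrt d .
\end{equation}
The following lemma shows that a spike correlated with the estimation error is a good action.

\begin{lemma}\label{lem:spike}
Suppose that, given a $\sigma$-field $\mathcal H$, the law of $\theta$ is $\Normal(m,\Sigma)$, and that $\E\tr\Sigma^{-1}\le Kd/s^2$ for some $K\ge1$. Let $\xi=\Sigma^{-1/2}(\theta-m)$ and $w=\beta\xi+\sqrt{1-\beta^2}\,\zeta$, where $\zeta\sim\Normal(0,I)$ is independent of $(\mathcal H,\theta)$ and $52\sqrt K\rho\le\beta\le1$. Then, with probability at least $1/3$, we have $\|\theta\|\le1$ and
\begin{equation}\label{eq:advantage}
\ip{v(w)}\theta-\rho\|\theta\|\ge\frac{\beta s\sqrt d}{16\sqrt K}=\frac\beta{16\sqrt K\rho}\cdot\frac d{\sqrt T}.
\end{equation}
\end{lemma}
\begin{proof}
We have
\[
\ip w\theta-\beta\tr\Sigma^{1/2}=\ip wm+\beta\big(\xi^\top\Sigma^{1/2}\xi-\tr\Sigma^{1/2}\big)+\sqrt{1-\beta^2}\,\zeta^\top\Sigma^{1/2}\xi .
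\]
Given $\mathcal H$, the three terms are centered and uncorrelated, with variances $\|m\|^2$, $2\beta^2\tr\Sigma$ and $(1-\beta^2)\tr\Sigma$. So the left side has second moment at most $2\E\|\theta\|^2=2s^2d$. By Markov's inequality, with probability at least $1-\frac2{25}-\frac1{16}-\frac14-\frac14>\frac13$,
\[
\ip w\theta\ge\beta\tr\Sigma^{1/2}-5s\sqrt d,\qquad \tr\Sigma^{-1}\le\frac{16Kd}{s^2},\qquad \|w\|\le2\sqrt d,\qquad\|\theta\|\le2s\sqrt d .
\]
On this event, convexity of $x\mapsto x^{-1/2}$ gives $\tr\Sigma^{1/2}\ge sd/(4\sqrt K)$. Using $\rho\sqrt d\ge2$,
\[
\ip{v(w)}\theta-\rho\|\theta\|\ge\frac{\beta s\sqrt d}{8\sqrt K}-\frac{5s}2-2\rho s\sqrt d\ge s\sqrt d\Big(\frac\beta{8\sqrt K}-\frac{13\rho}4\Big)\ge\frac{\beta s\sqrt d}{16\sqrt K}.\qedhere
\]
\end{proof}

In both parts we bound the expected regret from below on the event $\|\theta\|\le1$. Some fixed $\theta\in\Ball$ then attains the same bound.

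\paragraph{Part (a)}
We may assume $\rho\le10^{-6}$, since otherwise the standard lower bound again suffices. Let
\[
J=\lceil3/\rho\rceil,\qquad \beta^2=\frac1{2J},\qquad n=\lfloor T/J\rfloor .
\]
Then $J\le4/\rho\le2\sqrt d\le T$, so $Jn\ge T/2$. Also $\beta\ge\sqrt{\rho/8}\ge104\rho$. The game has $J$ epochs of $n$ rounds, and any remaining rounds use the set $\rho\Ball$.

\emph{Construction.} Let $\mathcal H_j$ be generated by the vectors $w_1,\dots,w_{j-1}$ defined below and by all rewards before epoch $j$. We show inductively that the law of $\theta$ given $\mathcal H_j$ is a Gaussian $\Normal(m_j,\Sigma_j)$. At the start of epoch $j$, the environment draws a fresh $\zeta_j\sim\Normal(0,I)$ and sets
\[
\xi_j=\Sigma_j^{-1/2}(\theta-m_j),\qquad w_j=\beta\xi_j+\sqrt{1-\beta^2}\,\zeta_j .
\]
It presents $\A(v(w_j))$ throughout the epoch.

The vector $w_j$ is an affine observation of $\theta$ with independent Gaussian noise. Each action of the epoch is a function of $\mathcal H_j$, $w_j$ and earlier rewards, so each reward is such an observation too. The posterior therefore stays Gaussian, the environment can compute it from its spikes and the observed actions and rewards, and
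\begin{equation}\label{eq:precision}
\Sigma_{j+1}^{-1}=\frac{\Sigma_j^{-1}}{1-\beta^2}+\sum_{t\text{ in epoch }j}a_ta_t^\top,\qquad \Sigma_j\preceq s^2I .
\end{equation}
Note that $\mathcal H_j$ determines every oracle answer for sets of earlier epochs.

\emph{The spike stays hidden.} Fix $j$. Consider a second run of epoch $j$, with the same $\mathcal H_j$, $\theta$, $\zeta_j$ and reward noise, in which the action set is $\rho\Ball$. The two runs agree unless some query of the second run satisfies \eqref{eq:expose} for $w_j$ after normalization.

Let $a'_1,\dots,a'_n\in\rho\Ball$ be the actions of the second run. Given $\mathcal H_j$ and its first $i$ rewards, $\xi_j$ is Gaussian with some mean $\nu_i$ and covariance
\[
S_i=\Big(I+\sum_{l\le i}\Sigma_j^{1/2}a'_la_l'^\top\Sigma_j^{1/2}\Big)^{-1}\preceq I .
\]
Under the same conditioning, $w_j$ is Gaussian with mean $\beta\nu_i$ and covariance at most $I$, and the queries made before the next reward are fixed. So each such unit query $\phi$ satisfies $\ip\phi{w_j-\beta\nu_i}>\rho\sqrt d$ with conditional probability at most $e^{-\rho^2d/2}=1/(10Q)$. The probability that this happens for some query is at most $1/10$.

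The sequence $\nu_i$ is a martingale with $\E\|\nu_n\|^2=\E\tr(I-S_n)\le n\rho^2s^2\le d/J$. By Doob's inequality,
\[
\Pr\Big(\max_i\beta\|\nu_i\|>\rho\sqrt d\Big)\le\frac{\beta^2}{J\rho^2}=\frac1{2J^2\rho^2}\le\frac1{18}.
\]
Hence the spike of epoch $j$ is exposed during that epoch with probability at most $\frac1{10}+\frac1{18}<\frac16$.

\emph{The posterior stays wide.} In an epoch with an exposed spike, the learner can play actions longer than $\rho$, so we do not bound $\tr\Sigma_j^{-1}$ directly. Instead we remove the directions of earlier spikes. Let $E$ be the orthogonal complement of $w_1,\dots,w_{j-1}$, and let $d'=\dim E$. Since $d\ge4/\rho^2$ and $J\le2\sqrt d$, we have $d'\ge0.9d$.

Every earlier action has a projection onto $E$ of norm at most $\rho$. By \eqref{eq:precision} and $(1-\beta^2)^J\ge1/2$, the compression of $\Sigma_j^{-1}$ to $E$ has trace at most $2(d/s^2+\rho^2T)=4d/s^2$. By eigenvalue interlacing, the $d'$ smallest eigenvalues of $\Sigma_j^{-1}$ sum to at most $4d/s^2$. Convexity of $x\mapsto x^{-1/2}$ then gives, on every run,
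\[
\tr\Sigma_j^{1/2}\ge d'\Big(\frac{4d}{s^2d'}\Big)^{-1/2}\ge\frac{sd}4 .
\]
The proof of Lemma~\ref{lem:spike} uses the hypothesis on $\tr\Sigma^{-1}$ only to obtain $\tr\Sigma^{1/2}\ge sd/(4\sqrt K)$. So its conclusion holds for $w_j$ with $K=1$.

\emph{Regret.} With probability at least $\frac13-\frac16=\frac16$, we have $\|\theta\|\le1$, inequality \eqref{eq:advantage} holds for $w_j$, and the spike is not exposed during epoch $j$. All actions of the epoch then lie in $\rho\Ball$, so each of its rounds has regret at least the right side of \eqref{eq:advantage}. Summing over epochs, the expected regret on $\{\|\theta\|\le1\}$ is at least
\[
\frac16\cdot\frac T2\cdot\frac\beta{16\rho}\cdot\frac d{\sqrt T}\ge\frac{d\sqrt T}{192\sqrt{8\rho}}=\Omega\big(d\sqrt{L_QT}\big).
\]

\paragraph{Part (b)}
In round $t$, the environment computes
\[
\Sigma_t^{-1}=s^{-2}I+\sum_{r<t}a_ra_r^\top,\qquad m_t=\Sigma_t\sum_{r<t}y_ra_r,\qquad w_t=\Sigma_t^{-1/2}(\theta-m_t),
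\]
and presents $\A(v(w_t))$. Consider a second run of the whole game, with the same $\theta$ and noise, in which every action set is $\rho\Ball$. Define $\Sigma_t,m_t,w_t$ in that run by the same formulas.

In the second run, the law of $\theta$ given the past rewards is $\Normal(m_t,\Sigma_t)$. So $w_t$ is standard Gaussian and independent of the queries of round $t$. By a union bound, with probability at least $9/10$, no normalized query satisfies \eqref{eq:expose} for the vector $w_t$ of its own round. The learner queries only the current set, so on this event the two runs coincide.

In the second run $\tr\Sigma_t^{-1}\le2d/s^2$, so Lemma~\ref{lem:spike} applies with $\beta=1$ and $K=2$. For each $t$, with probability at least $\frac13-\frac1{10}>\frac15$, the runs coincide, $\|\theta\|\le1$, and \eqref{eq:advantage} holds for $w_t$. The expected regret on $\{\|\theta\|\le1\}$ is therefore at least $d\sqrt T/(80\sqrt2\rho)=\Omega(L_Qd\sqrt T)$.\qed

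\subsection{Proof of Theorem~\ref{thm:misspec}}

Draw $v$ uniformly from the unit sphere. For a unit vector $\phi$ and $x\ge0$, we have $\Pr(\ip\phi v>x)\le e^{-dx^2/2}$ \citep[Lemma~2.2]{ball1997}. Let $\tau=\sqrt{2\ln(20T)/d}$.

Suppose first that $\tau\le1/2$. Use the fixed action set $\A(v)$ and the parameter $\theta=sv$, where $s=\min\{1,\epsilon/(\rho\tau)\}$. The reward of an action $a$ is $0$ if $|\ip a\theta|\le\epsilon$, and $\ip a\theta$ otherwise. This instance has misspecification at most $\epsilon$.

Consider the run in which the action set is $\rho\Ball$ and all rewards are zero. Its queries and actions do not depend on $v$. With probability at least $9/10$, none of its queries exposes $v$; if $\rho=1$, this is certain. With probability at least $1-2Te^{-d\tau^2/2}=9/10$, all of its actions satisfy $|\ip{a_t}v|\le\rho\tau$, and hence $|\ip{a_t}\theta|\le\min\{\epsilon,s/2\}$. When both events occur, the real run coincides with this one. The action $v$ has value $s$, so the expected regret is at least $\frac45\cdot\frac{sT}2$. The claim follows from
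\[
\frac1{\rho\tau}\ge\frac{L_Q\sqrt d}{2\sqrt{\ln(20T)}}.
\]

If $\tau>1/2$, then $L_Q\sqrt d\le d<8\ln(20T)$, so it suffices to force regret $\epsilon T$. Use the action set $\Ball$, the parameter $\theta=\epsilon v$, and rewards that are always zero. The actions are independent of $v$, so the expected regret is exactly $\epsilon T$.\qed

\end{document}
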